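# When Do Cross-Validation and the Corrected AIC Find the Linear Regressors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local linear regression with a Gaussian kernel, mixed continuous and categorical regressors and sub-Gaussian errors, allowing bandwidths to be infinite. Suppose that the model is partially linear with $p\ge1$ nonlinear continuous regressors, that the errors are homoskedastic, and that the design density is smooth and positive on a cube. Under nondegeneracy conditions, and a conditional independence condition on any relevant categorical regressors, cross-validation gives all the linear regressors exactly infinite bandwidths with probability tending to one if and only if $p\ge3$. For $p=1,2$ we find the limit distribution of these bandwidths. In the same setting we prove the conjecture of Li and Racine (2004) that the corrected AIC (AIC$_c$) is equivalent to cross-validation. For fully nonlinear heteroskedastic models we show that the conjecture holds if and only if two averages of the variance function coincide. Finally, with homoskedastic errors and at most $n/2$ fitted degrees of freedom, AIC$_c$ satisfies an oracle inequality with leading constant one for every design, provided the best risk is small.

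*Key words and phrases:* Bandwidth selection, boundary effects, corrected AIC, mixed data, oracle inequality, partially linear model.

## 1. Introduction

The local linear estimator is a standard tool of nonparametric regression; see Fan (1992) and Ruppert and Wand (1994). Li and Racine (2004) extended it to mixed continuous and categorical data and developed the asymptotic theory of least squares cross-validation (CV) with one smoothing parameter per regressor. Their theory requires every continuous regressor to enter nonlinearly and every categorical regressor to be relevant. They left two matters to simulation. The first is their assertion that CV assigns a large bandwidth to a regressor that enters linearly, and smooths out an irrelevant categorical regressor. The second is their conjecture that the AIC$_c$ of Hurvich, Simonoff and Tsai (1998) is asymptotically equivalent to CV.

The first matter decides whether selected bandwidths can be read as a description of the model. Hall, Li and Racine (2007) showed that local constant CV asymptotically smooths out regressors that are independent of the response and of the relevant regressors. Ouyang, Li and Racine (2009) treated purely categorical regressors. Conn and Li (2019) and Moriyama (2026) obtained dimension-reduced rates with large bandwidth matrices. To our knowledge, the rate and the limit law of a diverging cross-validated bandwidth have not been found. Since leave-one-out CV is inconsistent for selecting linear models (Shao (1993)), one would not expect it to recover the structure exactly.

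In Section 2 we show that it can. We consider homoskedastic partially linear models on a cube, with dependence allowed between the linear and nonlinear continuous regressors. The answer turns on the number $p$ of nonlinear continuous regressors. If $p=1$, a single linear regressor receives an infinite bandwidth with limiting probability one half, and otherwise a bandwidth of order only $n^{1/20}$. If $p=2$, the limiting probability lies strictly between one half and one. If $p\ge3$, it equals one. The cause is a term in the variance, produced by observations near the boundary, that penalizes $h^{-2}$ linearly. We also show that an interaction or heteroskedasticity can stop a regressor from being smoothed out at all.

Sections 3 and 4 concern AIC$_c$. Härdle, Hall and Marron (1988) established the equivalence of CV and penalized criteria for equally spaced univariate designs. Li (1987), Kneip (1994) and Arlot and Bach (2009) proved optimality of related criteria for discrete or ordered families of linear smoothers. Studer, Seifert and Gasser (2005) analyzed AIC-type criteria for a penalized local linear estimator. Andrews (1991) showed that generalized cross-validation (GCV), unlike CV, need not remain optimal under heteroskedasticity.

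Under the assumptions of Section 2 and homoskedasticity, we prove that the two selectors agree to a higher order than their common fluctuations. For fully nonlinear heteroskedastic models we give a necessary and sufficient condition for equivalence, and a threshold beyond which AIC$_c$ loses every polynomial rate. We then show that, under homoskedasticity, the optimality of AIC$_c$ needs no condition on the design. Throughout we use a Gaussian kernel and sub-Gaussian errors, which is more restrictive than the kernel and moment conditions of Li and Racine. Proofs are in the appendices.

## 2. Cross-Validation with Linear and Irrelevant Regressors

Consider the model
$$y_i=g(w_i)+u_i,\qquad i=1,\dots,n,$$
where $w=(w^c,w^d)$ has $q$ continuous and $r$ categorical components. For $\theta=(h,\lambda)\in(0,\infty]^q\times[0,1]^r$ let
$$K_\theta(w,w')=\prod_{s=1}^q\exp\Big\{-\frac{(w^c_s-w'^c_s)^2}{2h_s^2}\Big\}\prod_{s=1}^r\lambda_s^{\mathbf 1(w_s^d\ne w_s'^d)},\tag{2.1}$$
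with $0^0=1$. The estimator $\hat g_\theta(w)$ is the intercept in the regression of $y_j$ on $(1,w_j^c-w^c)$ with weights $K_\theta(w,w_j)$. Omitting observation $i$ gives $\hat g_{\theta,-i}$. Put
$$CV(\theta)=\frac1n\sum_i\{y_i-\hat g_{\theta,-i}(w_i)\}^2,\qquad ASE(\theta)=\frac1n\sum_i\{\hat g_\theta(w_i)-g(w_i)\}^2,$$
and let $R(\theta)$ be the expectation of $ASE(\theta)$ given the regressors. We write $\hat\theta$ for any minimizer of $CV$ over
$$\Theta_n=\{\theta:\ nv(\theta)\ge(\log n)^2\},\qquad v(\theta)=\prod_{s=1}^q\min(h_s,1).$$

Split $w=(x,a,z)$. Here $x$ consists of the first $p\ge1$ continuous components, and $a\in\mathcal A$ of the first $r_1\ge0$ categorical ones. The remaining $k\ge0$ components form $z$, whose continuous part is $z^c$. The selector does not know this split. Let $\eta(\theta)=\sum_{s\le p}h_s^2+\sum_{s\le r_1}\lambda_s$. Let $g_\theta$ be the population version of $\hat g_\theta$, obtained by replacing sums by expectations. We use the following assumptions.

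**(A1)** The $w_i$ are i.i.d. on the product of $[0,1]^q$ and $r$ finite sets, each with at least two elements. Their density $f$ is positive and continuously differentiable in $w^c$. The errors are $u_i=\sigma(w_i)\varepsilon_i$, with $\sigma$ positive and continuous. The $\varepsilon_i$ are i.i.d., independent of the regressors, and sub-Gaussian with mean zero and variance one.

**(A2)** $g(w)=g_0(x,a)+\gamma^\top z^c$, with $g_0$ three times continuously differentiable in $x$. The vectors $a$ and $z$ are conditionally independent given $x$. The functions $g_{ss}=\partial^2g_0/\partial x_s^2$ $(s\le p)$ and
$$D_s(x,a)=\sum_{a'}\{g_0(x,a')-g_0(x,a)\}\frac{f(x,a')}{f(x,a)}\qquad(s\le r_1)$$
are linearly independent. The sum is over those $a'$ that differ from $a$ in component $s$ only.

**(A3)** For every $\eta_0>0$, $\inf\{E(g_\theta-g)^2:\eta(\theta)\ge\eta_0\}>0$.

The conditional independence in (A2) is vacuous if $a$ or $z$ is absent. The linear independence is the mixed-data form of Li and Racine's positive definiteness condition.

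Assumption (A3) is an identification condition of the kind used by Hall, Li and Racine (2007). It can be omitted if, as in Li and Racine (2004), the search confines $\eta(\theta)$ below a bound that tends to zero more slowly than any power of $n$. It also follows from (A1) and (A2) when $g_0$ is not infinitely differentiable in any of the $x_s$. Indeed, suppose that $g_\theta\to g$ along a sequence. Each derivative of $g_\theta$ in $x_s$ is bounded while $h_s$ stays away from zero, so $h_s\to0$ for $s\le p$. In the limit $g_0(x,\cdot)$ equals its own weighted average over $a'$. By the maximum principle, $D_s=0$ unless $\lambda_s\to0$.

Set $\delta=n^{-1/(4+p)}$ and use the coordinates $\vartheta=(\alpha,\mu,\tau)$, where
$$\alpha_s=h_s^2/\delta^2\quad(s\le p),\qquad \mu_s=\lambda_s/\delta^2\quad(s\le r_1).$$
For a continuous component $z_s$ with bandwidth $h$, put $\tau_s=h^{-2}$ and $d_s(z,z')=(z_s-z_s')^2/2$. For a categorical component with parameter $\lambda$, put $\tau_s=1-\lambda$ and $d_s(z,z')=\mathbf 1(z_s\ne z'_s)$. Thus $\tau_s=0$ means that $z_s$ is completely smoothed out.

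Let $k_\tau(z,z')$ be the factor of (2.1) belonging to $z$. Given $x$, let $Z,Z'$ be independent draws from $f(\cdot\mid x)$, and write $\langle F,F'\rangle_x=E[F(Z,Z')F'(Z,Z')\mid x]$. Define $\Pi_\tau(z,z')$, which depends on $x$, as $k_\tau(z,z')$ times the affine function of $z'^c$ for which
$$E[\Pi_\tau(z,Z')\ell(Z'^c)\mid x]=\ell(z^c)\quad\text{for all affine }\ell.\tag{2.2}$$
In particular $\Pi_0(z,z')=1+(z^c-m_x)^\top V_x^{-1}(z'^c-m_x)$, where $m_x$ and $V_x$ are the conditional mean and covariance of $Z^c$. Let $\dot\Pi_s=\partial\Pi_\tau/\partial\tau_s$ at $\tau=0$.

Write $\phi$ for the standard normal density in any dimension, $\Phi$ for the univariate distribution function, and $\kappa=(4\pi)^{-1/2}$. Put $B_\vartheta=\frac12\sum_s\alpha_sg_{ss}+\sum_s\mu_sD_s$. Appendix A shows that, apart from a term free of $\theta$, the leading term of $CV$ is $\delta^4\chi(\vartheta)$, where
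$$\chi(\vartheta)=EB_\vartheta^2+\frac{\kappa^p}{(\alpha_1\cdots\alpha_p)^{1/2}}\sum_a\int E[\Pi_\tau(Z,Z')^2\sigma^2(x,a,Z')\mid x]\,dx.\tag{2.3}$$

**Theorem 2.1.** *Assume* (A1)–(A3) *with $\sigma$ constant. Then $\chi$ has a unique minimizer $\vartheta^0=(\alpha^0,\mu^0,0)$. In probability, $\hat\vartheta\to\vartheta^0$ and $n^{4/(4+p)}ASE(\hat\theta)\to\chi(\vartheta^0)$. If $x\in(0,1)^p$, then*
$$\sqrt{n\hat h_1\cdots\hat h_p}\,\{\hat g_{\hat\theta}(w)-g(w)-\delta^2B_{\hat\vartheta}(x,a)\}\to N\Big(0,\frac{\kappa^p\sigma^2\Pi_0(z,z)}{f(x,a)}\Big)\quad\textit{in distribution.}$$

Our main result describes how $\hat\tau$ approaches zero. It involves a curvature $\Gamma$, a drift $\beta$ and a covariance $\Sigma$. With $C_0=\sigma^2\kappa^p|\mathcal A|(\alpha_1^0\cdots\alpha_p^0)^{-1/2}$, let
$$\Gamma_{ss'}=C_0\int\langle\dot\Pi_s,\dot\Pi_{s'}\rangle_x\,dx,\qquad
\beta_s=2c_0C_0\sum_{j=1}^p(\alpha_j^0)^{1/2}\int_{\{x_j=0\}\cup\{x_j=1\}}\nu_s .\tag{2.4}$$
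The last integral is over two faces of the cube, and $\nu_s(x)=-\langle\Pi_0-1,d_s\rangle_x$. For continuous $z_s$ we have $\nu_s(x)=\mathrm{Var}(Z_s\mid x)$. The constant $c_0$ is
$$c_0=\int_0^\infty c(t)\,dt,\qquad c(t)=\frac{\Phi(\sqrt2t)}{\Phi(t)^2}\,\frac{m(t)\{m(t)-m(\sqrt2t)/\sqrt2\}}{1-tm(t)-m(t)^2},\qquad m=\phi/\Phi.\tag{2.5}$$

Next put $Q_s(z,z')=E[\Pi_0(Z,z)\dot\Pi_s(Z,z')\mid x]$ and $\bar\Pi_s(x,z)=E[\dot\Pi_s(Z,z)\mid x]$. Let a star interchange the two arguments of a kernel, and for $\xi\in\mathbb R^p$ set
$$A_s(\xi)=(\phi*\phi)(\xi)(Q_s+Q_s^*)-\phi(\xi)(\dot\Pi_s+\dot\Pi_s^*).$$
Then
$$\Sigma_{ss'}=\frac{2\sigma^2C_0}{\kappa^p}\iint\langle A_s(\xi),A_{s'}(\xi)\rangle_x\,d\xi\,dx+4\sigma^2E[B_{\vartheta^0}^2\bar\Pi_s\bar\Pi_{s'}].\tag{2.6}$$
By Lemma A.5, $\Gamma$ and $\Sigma$ are positive definite, every $\beta_s$ is nonnegative, and $\beta_s>0$ for continuous $z_s$.

**Theorem 2.2.** *Assume* (A1)–(A3) *with $\sigma$ constant and $k\ge1$.*

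(i) *If $p\le2$, then*
$$n^{p/(8+2p)}\,\hat\tau\to\operatorname*{argmin}_{t\in[0,\infty)^k}\{t^\top\Gamma t+t^\top G\}\quad\textit{in distribution,}$$
*where $G\sim N(0,\Sigma)$ for $p=1$ and $G\sim N(\beta,\Sigma)$ for $p=2$. If $k=1$, then $P(\hat\tau=0)$ tends to $1/2$ for $p=1$ and to $\Phi(\beta/\sqrt\Sigma)$ for $p=2$.*

(ii) *If $p\ge3$, then $\hat\tau=o_p(n^{-1/(4+p)})$, and $P(\hat\tau_s=0)\to1$ whenever $\beta_s>0$.*

*Consequently, when $q>p$,*
$$P\big(\{s:\hat h_s=\infty\}=\{p+1,\dots,q\}\big)\to1\quad\textit{if and only if}\quad p\ge3.$$

The threshold arises as follows. In the interior of the cube, the Gauss–Markov theorem makes the variance stationary in $\tau$ at zero. Near the boundary it increases linearly in $\tau_s$ for each linear regressor, and a fraction of order $\delta$ of the sample lies there. The random slope of $\delta^{-4}CV$ has order $\delta^{p/2}$. The boundary term therefore dominates exactly when $p>2$. It comes entirely from observations that a trimming weight would discard, so it matters that the criterion of Li and Racine is untrimmed.

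When $p=1$, a finite bandwidth for a linear regressor grows like $n^{1/20}$. This factor is below 2 for $n\le10^6$, so a moderate bandwidth is weak evidence of nonlinearity.

Neither homoskedasticity nor additivity can simply be dropped.

**Theorem 2.3.** *In each of the following cases there is a $\tau_0>0$ such that $P(\|\hat\tau\|\ge\tau_0)\to1$.*

(i) (A1)–(A3) *hold, and $\sum_a\int E[\Pi_0(Z,Z')\dot\Pi_s(Z,Z')\sigma^2(x,a,Z')\mid x]\,dx<0$ for some $s$.*

(ii) (A1) *and* (A3) *hold with $q=2$, $p=1$, $r=0$ and $\sigma$ constant. Moreover $g(x,z)=g_0(x)+zg_1(x)$, where $g_0,g_1$ are twice continuously differentiable and $g_1'(0)^2+g_1'(1)^2>0$.*

For an example of (i), let $z$ be a single irrelevant binary regressor, independent of the others, with $P(z=1)=\pi<1/2$ and error variance $\sigma_z^2$. The conditional expectation in (i) equals $-\pi(1-\pi)(1-2\pi)(\sigma_1^2-\sigma_0^2)$. Hence $\hat\lambda$ stays away from one if the rarer category is the noisier.

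In (ii), $g$ is linear in $z$, yet the bandwidth of $z$ stays bounded. The continuous part of Li and Racine's second simulation model has this form, although their simulated regressors are normal.

## 3. The Corrected AIC and Cross-Validation

Let $H$ be the matrix that maps $y$ to $(\hat g_\theta(w_i))_{i\le n}$. Put $\bar H=\mathrm{tr}(H)/n$ and $\hat\sigma^2=\|y-Hy\|^2/n$. The corrected AIC is
$$\mathrm{AIC}_c(\theta)=\log\hat\sigma^2+\frac{1+\bar H}{1-\bar H-2/n}.$$
In this section $\tilde\theta$ denotes any minimizer of $\mathrm{AIC}_c$ over $\Theta_n$.

**Theorem 3.1.** *Assume* (A1) *with $\sigma$ constant.*

(i) *If $g$ is bounded and $n\inf_{\Theta_n}R/\log n\to\infty$ in probability, then $ASE(\hat\theta)$ and $ASE(\tilde\theta)$ both equal $\{1+o_p(1)\}\inf_{\Theta_n}ASE$.*

(ii) *If* (A2) *and* (A3) *hold, then*
$$\tilde\vartheta-\hat\vartheta=O_p(n^{-1/2}+n^{-4/(4+p)}),$$
*and Theorems* 2.1 *and* 2.2 *hold with $\tilde\theta$ in place of $\hat\theta$.*

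Thus, for $p\le4$, the two selectors give each nonlinear regressor the same bandwidth up to a relative error $O_p(n^{-1/2})$.

Li and Racine also allow heteroskedastic errors. In their setting $z$ is absent, so that $p=q$. Define
$$\rho=\frac{|\mathcal A|^{-1}\sum_a\int\sigma^2(x,a)\,dx}{E\sigma^2(w_1)},\qquad \omega=1-2^{1+q/2}\Big(1-\frac1\rho\Big),\qquad V_0=\kappa^q\sum_a\int\sigma^2(x,a)\,dx.$$

**Theorem 3.2.** *Assume* (A1)–(A3) *with $k=0$. The following limits hold in probability.*

(i) *If $\omega>0$, then $\tilde\vartheta-\omega^{2/(4+q)}\hat\vartheta\to0$, and $\tilde h_s/\hat h_s\to\omega^{1/(4+q)}$ for every $s$.*

(ii) *If $\omega\le0$, then $v(\tilde\theta)/v(\hat\theta)\to0$.*

(iii) *If $\omega<0$, then $nv(\tilde\theta)/(\log n)^2\to1$ and $(\log n)^2ASE(\tilde\theta)\to V_0$.*

*In particular, $\tilde h_s/\hat h_s\to1$ for all $s$ if and only if $\rho=1$.*

In case (iii), AIC$_c$ runs to the edge of the search set, whereas CV keeps the rate $n^{-4/(4+q)}$. This happens when $\rho>(1-2^{-1-q/2})^{-1}$. The threshold is $4/3$ for $q=2$ and $8/7$ for $q=4$. A modest excess of noise where the design is thin is enough.

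## 4. The Corrected AIC: The Arbitrary Design Case

Now let $w_1,\dots,w_n$ be arbitrary fixed points. They may be tied, collinear or isolated, and the categorical regressors may have any number of levels. We also allow a bandwidth matrix, replacing the Gaussian factor in (2.1) by $\exp\{-\frac12(w^c-w'^c)^\top T(w^c-w'^c)\}$ with $T$ positive semidefinite. The fitted value at a design point is unique even if the local regression is singular, so $H$ is always defined.

Let $\Theta$ be any nonempty, nonrandom set of values of $\theta=(T,\lambda)$. Let $\tilde\theta$ minimize AIC$_c$, to within $1/n$, over $\{\theta\in\Theta:\bar H\le1/2\}$.

**Theorem 4.1.** *Let $u_i=\sigma\varepsilon_i$, where the $\varepsilon_i$ are independent with mean zero, variance one and $E\exp(\varepsilon_i^2/K_0^2)\le2$. Suppose that $\max_i|g(w_i)|\le n\sigma$, and put*
$$\epsilon=\sigma^{-2}\inf_\Theta R+\frac{\log n}n.$$
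*There are constants $c,C>0$, depending only on $q$, $r$ and $K_0$, such that if $n\ge8$ and $\epsilon\le c$, then with probability at least $1-1/n$,*
$$ASE(\tilde\theta)\le\inf_\Theta ASE+C\sigma^2\Big\{\epsilon^{3/2}+\Big(\frac{\epsilon\log n}n\Big)^{1/2}\Big\}.$$
*Moreover, $ASE(\tilde\theta)/\inf_\Theta ASE\to1$ in probability along any sequence of such problems with $q,r,K_0$ fixed, $\epsilon\to0$ and $n\epsilon/\log n\to\infty$.*

No such bound holds for all minimizers of CV or GCV. Take $g=0$ and a single categorical regressor with $n$ distinct values. Both criteria are then constant in $\lambda\in(0,1]$, while $R$ ranges from $\sigma^2/n$ to at least $\sigma^2/4$ on $\{\bar H\le1/2\}$.

**Corollary 4.1.** *Let the errors be as in Theorem* 4.1 *with $\sigma$ fixed, and let $\Theta$ contain all $(T,\lambda)$. Suppose that $g(w)=\gamma^\top w^c+g_0(Ww^c,a)$, where $W$ is $p\times q$ with $0\le p\le q$. Here $a$ is a subvector of $w^d$ taking $m_n=o(n)$ values in the sample. If $g_0$, its second derivatives and the points $Ww_i^c$ are uniformly bounded, then*
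$$ASE(\tilde\theta)=O_p\{(m_n/n)^{4/(4+p)}+\log n/n\}.$$

Thus AIC$_c$ adapts, in the loss $ASE$, to linear components, index structure and irrelevant categories without any assumption on a design density.

## 5. Concluding Remarks

Under (A1)–(A3) and homoskedasticity, CV and AIC$_c$ both attain the rate determined by the nonlinear regressors alone. They identify the linear regressors exactly when there are at least three nonlinear ones. Outside this setting they have different strengths: CV tolerates heteroskedasticity, and AIC$_c$ tolerates irregular designs.

The results of Sections 2 and 3 are asymptotic. The ratio of drift to noise in Theorem 2.2(ii) grows only like $n^{(p-2)/(8+2p)}$, so the limit may be approached slowly. We have not found the limit law of the bandwidths for fully linear models, for other kernels, or for unbounded designs.

## A. Proofs of Theorems 2.1, 2.2 and 2.3

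Put $l=\log n/n$, $N=n\delta^4=\delta^{-p}$ and $s_n^2=n^{-1}\sum_iu_i^2$. The constants $c,C$ may change from line to line. In Appendices A and B, bounds written with $O$, $o$ or $\asymp$ are uniform in their arguments and hold on events of probability tending to one. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Let $M$ be the leave-one-out smoothing matrix, which has zero diagonal, and let $R_M=n^{-1}E(\|My-g\|^2\mid w_1,\dots,w_n)$. We write $\mathcal C$ for a compact box of values of $\vartheta$ on which every $\alpha_s$ is positive. The norm $\|F\|_{\mathcal C}$ is the supremum over $\mathcal C$ of $|F|$ and of its derivatives of the first two orders. The lemmas follow the three main proofs.

**Proof of Theorem 2.1.** By Lemma A.3, $R\asymp\min(\eta,1)^2+(nv)^{-1}$ on $\Theta_n$. Since $v\le\eta^{p/2}$, we have $R\ge c\delta^4$ and hence $l=o(R)$. Therefore $CV-s_n^2$ and $ASE$ both equal $R\{1+o(1)\}$.

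Comparison with any fixed $\vartheta$ gives $\eta(\hat\theta)\le C\delta^2$ and $v(\hat\theta)\ge c\delta^p$. These inequalities confine $\hat\vartheta$ to a fixed box $\mathcal C$, which we may enlarge at will. By Lemma A.4, $\delta^{-4}R\to\chi$ uniformly on $\mathcal C$. Thus $\hat\vartheta$ approaches the set of minimizers of $\chi$ on $\mathcal C$. So far $\sigma$ need not be constant. When it is, Lemma A.5 completes the proof of the statements about $\hat\vartheta$ and $ASE$.

By Lemma A.3, the conditional bias at $w$ is $\delta^2B_\vartheta+o(\delta^2)$ on $\mathcal C$. Consider $\delta^{-2}$ times the stochastic part of $\hat g_\theta(w)$. By (A.7), each of its derivatives in $\vartheta$ has bounded conditional variance. By (A.8), its Lipschitz constant on $\mathcal C$ is $O_p(1)$, so we may replace $\hat\vartheta$ by $\vartheta^0$. There the Lindeberg theorem applies conditionally on the regressors. The variance follows from (A.4) and $E[\Pi_0(z,Z')^2\mid x]=\Pi_0(z,z)$. ∎

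**Proof of Theorem 2.2.** Let $F_n(\tau)=\delta^{-4}CV(\hat\alpha,\hat\mu,\tau)$ and $\Delta_n=\nabla F_n(0)$. Lemmas A.4–A.6 and the convergence $\hat\vartheta\to\vartheta^0$ give
$$\Delta_n=\delta\{\beta+o_p(1)\}+\delta^{p/2}\{G_n+o_p(1)\},\qquad \nabla F_n(\hat\tau)=\Delta_n+\{2\Gamma+o_p(1)\}\hat\tau,\tag{A.1}$$
where $G_n\to N(0,\Sigma)$ in distribution.

The first-order conditions are $\nabla F_n(\hat\tau)\ge0$ and $\hat\tau^\top\nabla F_n(\hat\tau)=0$. Since $\Gamma$ is positive definite, they imply $\|\hat\tau\|\le C\|\Delta_n\|$. Let $\mathcal T(b)$ be the minimizer of $t^\top\Gamma t+t^\top b$ over $t\ge0$. This map is Lipschitz and positively homogeneous, and the same conditions give
$$\hat\tau=\mathcal T\{\Delta_n+o_p(\|\Delta_n\|)\}.$$
The limit in (i) follows from (A.1) by continuous mapping. If $k=1$, then with probability tending to one, $\hat\tau=0$ exactly when $\Delta_n\ge0$. This gives the two limiting probabilities.

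If $p\ge3$, then $\Delta_n=\delta\beta+o_p(\delta)$. Since $\beta\ge0$, we have $\mathcal T(\beta)=0$, so $\hat\tau=o_p(\delta)$. Hence $\partial_sF_n(\hat\tau)=\delta\beta_s+o_p(\delta)$. If $\beta_s>0$, this derivative is positive with probability tending to one, which forces $\hat\tau_s=0$. This proves (ii).

The bandwidths $\hat h_1,\dots,\hat h_p$ tend to zero, so (ii) gives exact recovery for $p\ge3$. For $p\le2$ the law of $G$ has full support, so all components of $\mathcal T(G)$ are positive with positive probability. By the portmanteau theorem, $\limsup_nP(\hat\tau_s=0)<1$ for every $s$. ∎

**Proof of Theorem 2.3.** In case (i), $\partial\chi/\partial\tau_s<0$ at every point $(\alpha,\mu,0)$. The compact set of minimizers of $\chi$ on $\mathcal C$ is therefore disjoint from $\{\tau=0\}$. The first part of the proof of Theorem 2.1 gives the claim.

In case (ii) it suffices to compare parameters with $\tau\le1$. Write $h$ for the bandwidth of $x$. By Lemma A.3, $R$ is bounded away from zero when $h$ is, so let $h\to0$. After subtracting the tangent plane at $(x,z)$, the regression function becomes
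$$g_1'(x)(x'-x)(z'-z)+O\{(x'-x)^2\}.$$
For independent variables $X_1,X_2$, the regression of $X_1X_2$ on $(1,X_1,X_2)$ has intercept $-EX_1\,EX_2$. The product approximation in the proof of Lemma A.3 therefore gives the conditional bias
$$-hg_1'(x)\,m_1(\bar z_\tau-z)+O\{h^2+(hl)^{1/2}\},\qquad \bar z_\tau=E[\Lambda_\tau(z,Z')Z'\mid x],$$
with $m_1$ and $\Lambda_\tau$ as in (A.4).

Here $m_1^2\le C\{e^{-x^2/h^2}+e^{-(1-x)^2/h^2}\}$, and $h^4+hl=o\{h^3+(nh)^{-1}\}$. Applying Lemma A.1 at the two ends of the interval, we obtain
$$R=\{1+o(1)\}\Big\{h^3J(\tau)+\frac{V(\tau)}{nh}\Big\},$$
where
$$J(\tau)=\int_0^\infty m(t)^2dt\sum_{x=0,1}f(x)g_1'(x)^2E[(\bar Z_\tau-Z)^2\mid x],\qquad V(\tau)=\kappa\sigma^2\int\langle\Pi_\tau,\Pi_\tau\rangle_x\,dx.$$
Both functions are positive and smooth on $[0,1]$. Hence $R\ge cn^{-3/4}$, and $CV-s_n^2=R\{1+o(1)\}$ on this region. The minimum over $h$ is asymptotically proportional to $n^{-3/4}J(\tau)^{1/4}V(\tau)^{3/4}$.

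By (A.6), $V'(0)=0$. At $\tau=0$ we have $\partial\bar z_\tau/\partial\tau=z\,\mathrm{Var}(Z\mid x)-\frac12\mathrm{Cov}(Z,Z^2\mid x)$. The derivative of $E[(\bar Z_\tau-Z)^2\mid x]$ is therefore $-2\,\mathrm{Var}(Z\mid x)^2$, and $J'(0)<0$. So on some interval $[0,\tau_0]$ the function $J^{1/4}V^{3/4}$ exceeds its minimum over $[0,1]$ by a fixed factor. The claim follows. ∎

We now give the lemmas. For a point $w$ and $\theta\in\Theta_n$, let $\xi_j$ have components $(w_{js}^c-w_s^c)/\min(h_s,1)$. Call $(nv)^{-1}\sum_j\Psi(w_j)$ a *local average* if $|\Psi(w_j)|\le Ce^{-c\|\xi_j\|^2}$ and $\Psi$ is Lipschitz, with constant $n^C$, in $(w^c,h^{-2},\lambda)$. We allow $\Psi$ to depend in the same way on a second base point.

**Lemma A.1.** *Under* (A1), *a local average has bounded expectation and differs from it by $O[\{\log n/(nv)\}^{1/2}]$, also when one term is deleted.*

**Proof.** The summands are bounded, and their first two absolute moments are $O(v)$. Apply Bernstein's inequality on a grid of mesh $n^{-C'}$, with $C'$ large, and interpolate. The grid has polynomial size because $h_s\ge1/n$. One term contributes $O\{(nv)^{-1}\}$. ∎

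The same argument gives the error $O(l^{1/2})$ for ordinary averages of bounded functions with this Lipschitz property.

**Lemma A.2.** *Let $y=g+u$ with $|g_i|\le n$ and $u_i=\sigma_i\varepsilon_i$, where $c\le\sigma_i\le C$ and the $\varepsilon_i$ are as in Theorem* 4.1. *Let $\mathcal H$ be a nonrandom set of matrices of norm at most $C$, having an entrywise $n^{-6}$-net of size $n^C$. Put $R_H=n^{-1}E\|Hy-g\|^2$. With probability at least $1-1/n$, we have $|s_n^2-Es_n^2|\le Cl^{1/2}$ and, for all $H\in\mathcal H$,*
$$\Big|\frac{\|Hy-g\|^2}n-R_H\Big|+\Big|\frac{\|y-Hy\|^2}n-s_n^2-R_H+\frac2n\sum_i\sigma_i^2H_{ii}\Big|\le C\{(R_Hl)^{1/2}+l\}.$$

**Proof.** Let $b=(H-I)g$. The two deviations are $n^{-1}$ times linear combinations of $u^\top b$, $u^\top H^\top b$, and the centered versions of $u^\top Hu$ and $u^\top H^\top Hu$. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) states that
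$$P\{|u^\top Au-Eu^\top Au|>C(\|A\|_Ft^{1/2}+\|A\|t)\}\le2e^{-t}.$$
Likewise $P(|u^\top b|>C\|b\|t^{1/2})\le2e^{-t}$. Each of $\|b\|^2$, $\|H^\top b\|^2$, $\|H\|_F^2$ and $\|H^\top H\|_F^2$ is at most $CnR_H$.

Take $t=C\log n$ and a union bound over the net. Also apply the inequality with $A=I$, which gives the bound on $s_n^2$. Then $\|y\|^2\le Cn^3$, so passing to the nearest net point changes each quantity by less than $Cl$. ∎

**Lemma A.3.** *Assume* (A1) *and let $g$ be bounded. On $\Theta_n$ we have $0\le H_{ii}\le C/(nv)$, $R\ge c/(nv)$ and $R_M=R\{1+o(1)\}$. Both $ASE$ and $CV-s_n^2$ equal*
$$R\{1+o(1)\}+O\{(Rl)^{1/2}+l\}.\tag{A.2}$$
*Under* (A3), *$R$ is bounded away from zero on each set $\{\eta\ge\eta_0\}$.*

*Under* (A2), *as $n\to\infty$ and $\eta\to0$, the conditional bias is $O(\eta)$. It equals $\delta^2B_\vartheta+o(\eta)$ for $x$ in a compact subset of $(0,1)^p$. Both statements are uniform in $\tau$.*

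*Under all three assumptions, $R\asymp\min(\eta,1)^2+(nv)^{-1}$.*

**Proof.** Let $K_j=K_\theta(w,w_j)$ and $P_j=(1,\xi_j^\top)^\top$, let $e_1$ be the first unit vector, and put
$$S=\frac1{nv}\sum_jK_jP_jP_j^\top,\qquad S_2=\frac1{nv}\sum_jK_j^2\sigma^2(w_j)P_jP_j^\top.$$
The range of $\xi_j$ contains a cube of side $1/2$ with a vertex at zero. On this cube, in the category $w^d$, both $K_j$ and $f$ are bounded below. By Lemma A.1, the eigenvalues of $S$ and $S_2$ lie in $[c,C]$.

The weight of $y_j$ in $\hat g_\theta(w)$ is
$$(nv)^{-1}K_je_1^\top S^{-1}P_j=O\{(nv)^{-1}e^{-c\|\xi_j\|^2}\}.\tag{A.3}$$
The conditional variance is $(nv)^{-1}e_1^\top S^{-1}S_2S^{-1}e_1\asymp(nv)^{-1}$. The same holds with one observation deleted.

The bound in (A.3) is symmetric in the two points. So $H$ and $M$ have bounded absolute row and column sums, and hence bounded norms. Their entries are Lipschitz in $(h^{-2},\lambda)$ with constant $n^C$. Lemma A.2 therefore applies to both families, conditionally on the regressors. The deletion formula $M_{ij}=H_{ij}/(1-H_{ii})$, $j\ne i$, gives $R_M=R\{1+o(1)\}$, and (A.2) follows.

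Lemma A.1 also shows that the average squared bias is $E(g_\theta-g)^2+o(1)$. This gives the statement under (A3).

Now assume (A2). Affine functions are reproduced exactly, so the bias is $e_1^\top S^{-1}U$, where $U=(nv)^{-1}\sum_jK_jP_j\varrho(w_j)$ and
$$\varrho(w')=g_0(x',a')-g_0(x,a)-\nabla g_0(x,a)^\top(x'-x).$$
The entries of $U/\eta$ are local averages. Replace $S$ and $U$ by their expectations, and replace $f(x',a',z')$ by $f(x,a')f(z'\mid x)$. Drop the terms with $a'\ne a$ from $S$, and expand $\varrho$ to leading order. These steps change the bias by $o(\eta)$.

What remains is a regression under a product measure for $z'$ and $\xi=((x'_s-x_s)/h_s)_{s\le p}$. Its response is
$$\tfrac12(x'-x)^\top\nabla^2g_0(x,a)(x'-x)+\sum_s\lambda_sD_s(x,a),$$
which does not involve $z'$. The intercept is therefore free of $\tau$, even at the boundary. In the interior it is $\delta^2B_\vartheta+o(\eta)$. By linear independence, $E(\delta^2B_\vartheta)^2\asymp\eta^2$, which proves the last statement. ∎

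We need the weights of this product approximation explicitly. Let $\bar\phi$ be the $p$-variate standard normal density conditioned on the range of $\xi$. Denote its coordinate means by $m_s$ and its coordinate variances by $v_s$. Put
$$\zeta(\xi)=-\sum_{s\le p}\frac{m_s(\xi_s-m_s)}{v_s},\qquad \Lambda_\tau(z,z')=\frac{k_\tau(z,z')}{E[k_\tau(z,Z')\mid x]}.$$
The weight of an observation at $w'$ is
$$\frac{\mathbf 1(a'=a)}{nh_1\cdots h_pf(x,a)}\,\bar\phi(\xi)\{\Pi_\tau(z,z')+\zeta(\xi)\Lambda_\tau(z,z')\}.\tag{A.4}$$
Indeed, (A.4) is the kernel times an affine function of $(\xi,z'^c)$. It reproduces affine functions, by (2.2) and the identities $\int\bar\phi\zeta=0$ and $\int\bar\phi\zeta\xi_s=-m_s$. These two properties determine least squares weights. In the interior, $\bar\phi\to\phi$ and $\zeta\to0$.

**Lemma A.4.** *Under* (A1) *and* (A2), *$\|\delta^{-4}R_M-\chi\|_{\mathcal C}=o(1)$. If $\sigma$ is constant, then*
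$$\nabla_\tau\,\delta^{-4}R_M(\alpha,\mu,0)=\delta\{\beta(\alpha)+o(1)\},$$
*where $\beta(\alpha)$ is given by* (2.4) *with $\alpha$ in place of $\alpha^0$, also in $C_0$.*

**Proof.** On $\mathcal C$, use the regressors $(1,(x'-x)/\delta,z'^c-z^c)$ and the normalization $n\delta^p=\delta^{-4}$ in $S$, $S_2$ and $U$. Then $\delta^{-4}R_M$ is the average over $w=w_i$ of
$$\mathcal F=(e_1^\top S^{-1}U/\delta^2)^2+e_1^\top S^{-1}S_2S^{-1}e_1,$$
computed without observation $i$. The entries of $S$, $S_2$ and $U/\delta^2$ are local averages, and so are their derivatives in $\vartheta$. By Lemma A.1, replacing them by expectations changes $\mathcal F$ and its derivatives by $O\{\delta^2(\log n)^{1/2}\}=o(\delta)$.

Each expectation is an integral in $(x'-x)/\delta$ over $\mathcal B=([0,1]^p-x)/\delta$. Suppose that $\sigma$ is constant. Hold $\mathcal B$ fixed and expand the integrands to first order in $\delta$. Since $f$ is $C^1$ and $g_0$ is $C^3$, this gives
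$$\mathcal F=\mathcal F_0(w,\mathcal B,\vartheta)+\delta\mathcal F_1(w,\mathcal B,\vartheta)+o(\delta)\tag{A.5}$$
in the norm $\|\cdot\|_{\mathcal C}$, uniformly in $w$. The term $\mathcal F_0$ is that of the product approximation. Both $\mathcal F_0$ and $\mathcal F_1$ are bounded in this norm. They differ from their values at $\mathcal B=\mathbb R^p$ by $O\{\exp(-c\,\mathrm{dist}(x)^2/\delta^2)\}$, where $\mathrm{dist}(x)$ is the distance to the boundary.

If $\sigma$ is merely continuous, we still have $\mathcal F=\mathcal F_0+o(1)$. The average over $i$ may be replaced by an expectation, at a cost of $O(l^{1/2})=o(\delta)$. Since $E\mathcal F_0(w_1,\mathbb R^p,\vartheta)=\chi(\vartheta)$, the first statement follows.

For the second statement, we first show that $\mathcal F_1(w,\mathbb R^p,\vartheta)=0$. Apart from the factors $P$ and $PP^\top$, the zeroth-order integrands are even in $x'-x$ and the first-order integrands are odd. On $\mathbb R^p$, changing the sign of $\delta$ in the expansion is therefore the same as changing the sign of the regressors $(x'-x)/\delta$. That leaves $\mathcal F$ unchanged, so its first-order term vanishes. Hence the average of $\delta\mathcal F_1$ is $o(\delta)$.

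The bias part of $\mathcal F_0$ is free of $\tau$. By (A.4), its variance part is
$$\frac{\sigma^2}{(\alpha_1\cdots\alpha_p)^{1/2}f(x,a)}\int\bar\phi^2\,E[\{\Pi_\tau(z,Z')+\zeta\Lambda_\tau(z,Z')\}^2\mid x]\,d\xi.$$
By (2.2), $\dot\Pi_s(z,\cdot)$ is orthogonal to affine functions, in particular to $1$ and to $\Pi_0(z,\cdot)$. Also $\Lambda_0=1$, and its derivative $\dot\Lambda_s=-d_s+E[d_s(z,Z')\mid x]$ has mean zero in $Z'$. The derivative of the conditional expectation at $\tau=0$ is therefore $2\zeta E[\Pi_0(z,Z')\dot\Lambda_s(z,Z')\mid x]$. Averaging over $z$ gives $2\zeta\nu_s(x)$. Thus
$$E\,\frac{\partial\mathcal F_0}{\partial\tau_s}\Big|_{\tau=0}=\frac{2\sigma^2|\mathcal A|}{(\alpha_1\cdots\alpha_p)^{1/2}}\int\nu_s(x)\Big\{\int\bar\phi^2\zeta\,d\xi\Big\}dx.$$

Consider the $j$th term of $\zeta$ at $x_j=th_j$, with the other coordinates fixed in $(0,1)$. In the limit, $\xi_j$ ranges over $[-t,\infty)$. There the conditioned normal law has mean $m(t)$ and variance $1-tm(t)-m(t)^2$. The square of its density has integral $\kappa\Phi(\sqrt2t)/\Phi(t)^2$ and, after normalization, mean $m(\sqrt2t)/\sqrt2$. The contribution of this term to $\int\bar\phi^2\zeta$ therefore tends to $\kappa^pc(t)$.

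This contribution is bounded by $Ce^{-t^2/2}$ for $x_j\le1/2$, and the opposite face is symmetric. Since $dx_j=\delta\alpha_j^{1/2}dt$, dominated convergence gives $\delta\{\beta_s(\alpha)+o(1)\}$. ∎

**Lemma A.5.** *Assume* (A1) *and* (A2) *with $\sigma$ constant. Then $\chi$ has a unique minimizer $\vartheta^0=(\alpha^0,\mu^0,0)$. Its Hessian there is positive definite, with $\tau$-block $2\Gamma$. The matrix $\Sigma$ is positive definite, $\beta\ge0$, and $\beta_s>0$ for continuous $z_s$.*

**Proof.** By (2.2), $\Pi_\tau-\Pi_0$ is orthogonal to $\Pi_0$, so
$$\langle\Pi_\tau,\Pi_\tau\rangle_x=q-p+1+\langle\Pi_\tau-\Pi_0,\Pi_\tau-\Pi_0\rangle_x.\tag{A.6}$$
Suppose that $\Pi_\tau=\Pi_0$. Start at $z'=z$, where $\Pi_0\ge1$, and vary one component of $z'$. If it is continuous, a Gaussian factor times an affine function must equal a nonzero affine function, so $\tau_s=0$. If it is categorical, $\Pi_\tau$ is multiplied by $1-\tau_s$ while $\Pi_0$ is unchanged, so again $\tau_s=0$. Thus $\tau=0$ is the unique minimizer for each $(\alpha,\mu)$.

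The function $\chi(\alpha,\mu,0)$ is a positive definite quadratic form plus a positive multiple of the convex function $(\alpha_1\cdots\alpha_p)^{-1/2}$. It therefore has a unique minimizer over $\alpha>0$, $\mu\ge0$, and a positive definite Hessian. By (A.6), the full Hessian at $\tau=0$ is block diagonal, with $\tau$-block $2\Gamma$ at $\vartheta^0$.

For $t\in\mathbb R^k$, let $\mathcal E$ be the symmetric operator with kernel $\sum_st_sd_s(z,z')\Pi_0(z,z')$. The kernel $\sum_st_s\dot\Pi_s$ equals $-\mathcal E$ plus an affine function of $z'^c$, and it is orthogonal to such functions. As operators, therefore,
$$\sum_st_s\dot\Pi_s=-\mathcal E(I-\Pi_0).$$
If this vanishes, the kernel of $\mathcal E$ is an affine function of $z'^c$ alone. Varying one component of $z'$ from $z$ then shows that $t=0$. So $\Gamma$ is positive definite.

Suppose that $t^\top\Sigma t=0$. Since $\phi$ and $\phi*\phi$ are linearly independent, $\mathcal E(I-\Pi_0)+(I-\Pi_0)\mathcal E=0$. Multiply this once on the left by $\Pi_0$, and once on both sides by $I-\Pi_0$. The two resulting identities give $\mathcal E(I-\Pi_0)=0$, so $t=0$.

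Finally, $m$ is positive and decreasing, and the denominator $1-tm(t)-m(t)^2$ in (2.5) is a variance. Hence $c(t)>0$. For continuous $z_s$, only the cross term $-z_sz'_s$ of $d_s$ contributes to $\nu_s$, which gives $\nu_s=\mathrm{Var}(Z_s\mid x)>0$. For categorical $z_s$, summing over its levels $j$,
$$\nu_s(x)=\sum_j\big\|V_x^{-1/2}E[(Z^c-m_x)\mathbf 1(Z_s=j)\mid x]\big\|^2\ge0.\qquad∎$$

**Lemma A.6.** *Assume* (A1) *and* (A2) *with $\sigma$ constant, and let $\mathcal N=n(CV-s_n^2-R_M)$. Then $\|\mathcal N\|_{\mathcal C}=O_p(N^{1/2})$, and $G_n=N^{-1/2}\nabla_\tau\mathcal N(\vartheta^0)\to N(0,\Sigma)$ in distribution.*

**Proof.** Condition on the regressors and put $b=(M-I)g$. Then
$$\mathcal N=u^\top(M^\top M-2M)u-\sigma^2\|M\|_F^2-2u^\top(I-M)^\top b.$$
Differentiate the weights and the bias, written as in the proof of Lemma A.4. For any fixed derivative $\partial$ in $\vartheta$, including that of order zero,
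$$|\partial M_{ij}|\le C\delta^4\exp(-c\|x_i-x_j\|^2/\delta^2),\qquad|\partial b_i|\le C\delta^2.\tag{A.7}$$
The same bounds hold for the full-sample weights and bias at any point.

Hence $\|\partial M\|\le C$ and $\|\partial M\|_F^2+\|\partial b\|^2\le CN$. Every derivative of $\mathcal N$ thus has mean zero and variance $O(N)$. Sobolev's inequality on a box of dimension $d$ states that
$$\sup_{\mathcal C}F^2\le C\sum_{|j|\le d}\int_{\mathcal C}(\partial^jF)^2.\tag{A.8}$$
Applying it to $\mathcal N$ and its derivatives, and taking expectations, proves the first statement.

Let a dot denote $\partial/\partial\tau_s$ at $\vartheta^0$. Then $\dot{\mathcal N}=u^\top\mathbf A_su-Eu^\top\mathbf A_su+\mathbf b_s^\top u$, where
$$\mathbf A_s=M^\top\dot M+\dot M^\top M-\dot M-\dot M^\top,\qquad \mathbf b_s=2\dot M^\top b-2(I-M)^\top\dot b.$$
The leading bias is free of $\tau$, so $\dot b_i=o(\delta^2)$.

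Call $i$ interior if $\mathrm{dist}(x_i)>\delta\log n$. For such $i$ and $j\ne i$, the entries $M_{ij}$ and $\dot M_{ij}$ are given by (A.4) and its derivative, with $\bar\phi=\phi$ and $\zeta=0$. The error is $o(1)$ times the bound in (A.7). Lemma A.1 evaluates the matrix products, and gives
$$(\mathbf A_s)_{ij}=\frac{\mathbf 1(a_i=a_j)A_s(\xi_{ij})(z_i,z_j)}{nh_1\cdots h_pf(x_i,a_i)}+o(\delta^4)e^{-c\|\xi_{ij}\|^2},\qquad(\mathbf b_s)_i=2\delta^2(B_{\vartheta^0}\bar\Pi_s)(w_i)+o(\delta^2).$$
Here $\xi_{ij}$ is $x_j-x_i$ divided componentwise by $(h_1,\dots,h_p)$.

The non-interior indices form a vanishing fraction of the sample. By (A.7) they contribute $o(N)$ to the variances, and so does the diagonal of $\mathbf A_s$. Off-diagonal quadratic forms are uncorrelated with linear forms. The conditional covariance matrix of $G_n$ thus has entries
$$N^{-1}\{2\sigma^4\mathrm{tr}(\mathbf A_s\mathbf A_{s'})+\sigma^2\mathbf b_s^\top\mathbf b_{s'}\}+o(1)=\Sigma_{ss'}+o(1).$$

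After the diagonal is removed, a linear combination of the components of $G_n$ is a multilinear polynomial of degree two in the $\varepsilon_i$. The squared coefficients involving any one index sum to $O(\delta^4/N)$. We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 2.1). It applies to standardized multilinear polynomials of bounded degree in independent standardized variables with bounded third moments. If the largest such sum tends to zero, replacing the variables by standard normals changes the distribution function by $o(1)$.

With normal variables, a rotation gives $\sum_j\{\gamma_j(X_j^2-1)+c_jX_j\}$, with independent standard normal $X_j$ and $\max_j|\gamma_j|=O(N^{-1/2})$. Its log characteristic function at $t$ is $-t^2\sum_j(\gamma_j^2+c_j^2/2)+o(1)$. This proves asymptotic normality. ∎

## B. Proofs of Theorems 3.1 and 3.2

Minimizing AIC$_c$ is the same as minimizing
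$$\mathcal G=\exp\{\mathrm{AIC}_c-(1-2/n)^{-1}\}=\hat\sigma^2\psi_n(\bar H).$$
Here $\psi_n(0)=1$, $\psi_n'(0)=2+O(1/n)$, and each derivative of $\psi_n$ is bounded on $[0,1/2]$ uniformly in $n\ge8$. On $\Theta_n$ we have $\bar H=o(1)$ and $\bar H=O(R)$. Lemmas A.2 and A.3 therefore give
$$\mathcal G-s_n^2=R\{1+o(1)\}+\frac2n\sum_i\{E\sigma^2(w_1)-\sigma^2(w_i)\}H_{ii}+O\{(Rl)^{1/2}+l\}.\tag{B.1}$$

**Proof of Theorem 3.1.** For constant $\sigma$ the sum in (B.1) vanishes, and (i) follows from (A.2) and (B.1). Under (A2) and (A3), the proof of Theorem 2.1 now applies to $\tilde\theta$. In particular $\tilde\vartheta\to\vartheta^0$.

Let $b=(H-I)g$, and let $\mathbf C$ be the diagonal matrix with entries $c_i=\psi_n(\bar H)-(1-H_{ii})^{-2}$. By the deletion formula,
$$n(\mathcal G-CV)=(u-b-Hu)^\top\mathbf C(u-b-Hu).$$
On $\mathcal C$, (A.7) gives $c_i=2(\bar H-H_{ii})+O(\delta^8)$. Hence $\|\mathbf C\|=O(\delta^4)$ and $\mathrm{tr}\,\mathbf C=O(n\delta^8)$, and the same bounds hold for derivatives.

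Conditionally on the regressors, $u^\top\mathbf Cu$ has $L^2$ norm $O(n\delta^8+n^{1/2}\delta^4)$. By (A.7), each of $u^\top\mathbf Cb$, $u^\top\mathbf CHu$ and $(b+Hu)^\top\mathbf C(b+Hu)$ has $L^2$ norm $O(N\delta^4)$. Their derivatives obey the same bounds. By (A.8),
$$\|\delta^{-4}(\mathcal G-CV)\|_{\mathcal C}=O_p(\delta^4+n^{-1/2}).\tag{B.2}$$

By Lemmas A.4–A.6, with probability tending to one the Hessian of $\delta^{-4}CV$ is at least $cI$ on a fixed convex neighborhood of $\vartheta^0$ in the parameter set. Adding the first-order inequalities for the two minimizers gives
$$c\|\tilde\vartheta-\hat\vartheta\|^2\le\delta^{-4}\nabla(CV-\mathcal G)(\tilde\vartheta)^\top(\tilde\vartheta-\hat\vartheta).$$
With (B.2), this proves the stated rate. The right side of (B.2) is $o_p(\delta)$, so (A.1) holds for $\mathcal G$ at $\tilde\vartheta$. The proof of Theorem 2.2 then applies unchanged. ∎

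**Proof of Theorem 3.2.** The sum in (B.1) is $o(1)$, so Lemma A.3 gives $\eta(\tilde\theta)\to0$. As $\eta\to0$, (A.4) gives
$$H_{ii}\sim\frac{(2\pi)^{-q/2}}{nvf(w_i)},\qquad\sum_jH_{ij}^2\sigma^2(w_j)\sim\frac{\kappa^q\sigma^2(w_i)}{nvf(w_i)}$$
on compact subsets of the open cube. Both quantities are $O\{(nv)^{-1}\}$ everywhere. Since $(2\pi)^{-q/2}=2^{q/2}\kappa^q$, (B.1) becomes
$$\mathcal G-s_n^2=\{1+o(1)\}\delta^4EB_\vartheta^2+\frac{\omega V_0+o(1)}{nv}.\tag{B.3}$$
The same expansion with $\omega$ replaced by one holds for $CV-s_n^2$ and for $ASE$.

If $\omega>0$, the argument for Theorem 2.1 shows that $\tilde\vartheta$ tends to the unique minimizer of $EB_\vartheta^2+\omega V_0(\alpha_1\cdots\alpha_q)^{-1/2}$. The two terms are homogeneous in $\vartheta$, of degrees $2$ and $-q/2$. The minimizer is therefore $\omega^{2/(4+q)}$ times the minimizer for $\omega=1$, which is the limit of $\hat\vartheta$. This proves (i).

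If $\omega=0$, comparison with small fixed $\vartheta$ shows that the minimum of (B.3) is at most $o(\delta^4)$. At $\tilde\theta$ we then have $v^{4/q}\le\eta^2=o\{\delta^4+(nv)^{-1}\}$. This forces $v=o(\delta^q)$.

If $\omega<0$, take $\lambda=0$ and equal bandwidths with $nv=(\log n)^2$. Then (B.3) equals $\{\omega V_0+o(1)\}(\log n)^{-2}$. A minimizer must therefore have $nv\sim(\log n)^2$ and $\delta^4EB_\vartheta^2=o\{(\log n)^{-2}\}$. This proves (iii) and completes (ii). ∎

## C. Proofs of Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** Rescale so that $\sigma=1$. By Lemmas C.1 and C.2 below, Lemma A.2 applies to the family of all smoothing matrices. We work on its event.

Write $t=\bar H$ and $R^*=\inf_\Theta R$. By the Cauchy–Schwarz inequality, $t^2\le\|H\|_F^2/n\le R$. For $t\le1/2$,
$$\mathrm{AIC}_c=1+\log\{\hat\sigma^2\psi(t)\}+O(1/n),\qquad\psi(t)=\exp\{2t/(1-t)\}.$$
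Lemma A.2 gives $\hat\sigma^2=s_n^2-2t+R+O\{(Rl)^{1/2}+l\}$. Hence
$$\hat\sigma^2\psi-s_n^2=(s_n^2-1)(\psi-1)+\{(1-t)^2\psi-1\}+(R-t^2)\psi+O\{(Rl)^{1/2}+l\}.$$

The first term on the right is $O(tl^{1/2})=O\{(Rl)^{1/2}\}$. Since
$$(1-t)^2\psi(t)=\exp\Big\{2\sum_{j\ge2}(1-1/j)t^j\Big\},$$
the second term lies between $t^2$ and $t^2+Ct^3$. This is where the particular form of the correction is used. The third term lies between $R-t^2$ and $R-t^2+CRt$. Consequently
$$-C\{(Rl)^{1/2}+l\}\le\hat\sigma^2\psi-s_n^2-R\le C\{R^{3/2}+(Rl)^{1/2}+l\}.\tag{C.1}$$

Choose $\theta^*\in\Theta$ with $R(\theta^*)\le R^*+l=\epsilon$. If $\epsilon\le1/4$, then $t\le1/2$ at $\theta^*$. So the value of $\hat\sigma^2\psi$ at $\tilde\theta$ exceeds its value at $\theta^*$ by at most $C/n$. Now (C.1) gives first $R(\tilde\theta)\le C\epsilon$, and then
$$R(\tilde\theta)\le R^*+C\{\epsilon^{3/2}+(\epsilon l)^{1/2}\}.$$
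By Lemma A.2, the same bound holds for $ASE(\tilde\theta)$. For every $\theta\in\Theta$, the same lemma gives
$$ASE\ge R-C\{(Rl)^{1/2}+l\}\ge R^*-C'(\epsilon l)^{1/2}.$$
Both assertions follow. ∎

**Proof of Corollary 4.1.** Affine functions are reproduced exactly, so we may take $\gamma=0$. Let $T=W^\top W/h^2$ with $h\le1$. Set $\lambda_s=0$ for the components of $a$, and $\lambda_s=1$ otherwise.

Group the observations by the value of $a$ and by the cube of side $h$ that contains $Ww_i^c$. Lemma C.1(i) and (ii) give $\|H\|_F^2\le\mathrm{tr}\,H\le Cm_nh^{-p}$. Apply Lemma C.1(i) to the Taylor remainder at each $w_i$, sum over $i$, and use (iii). This gives $\|(H-I)g\|^2\le Cnh^4$. Take $h=(m_n/n)^{1/(4+p)}$ and apply Theorem 4.1. ∎

In the next two lemmas, $K_{ij}=K_\theta(w_i,w_j)$ and $r_{ij}=\|T^{1/2}(w_i^c-w_j^c)\|$. The second statement in part (i) below is classical (Loader (1999)). The covering in part (iii) follows the one used for local constant estimators by Devroye and Wagner (1980).

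**Lemma C.1.** *For every design and every $\theta$, the following hold.*

(i) *$(Hy)_i^2\le H_{ii}\sum_jK_{ij}y_j^2$ for every vector $y$, and $\sum_jH_{ij}^2\le H_{ii}\le1$.*

(ii) *If $K_{ij}\ge c>0$ for all $i,j$ in a set $I$, then $\sum_{i\in I}H_{ii}\le(q+1)/c$.*

(iii) *$\sum_iH_{ii}K_{ij}(1+r_{ij}^4)\le C$ for all $j$, and $\|H\|\le C$, where $C$ depends only on $q$ and $r$.*

**Proof.** Fix $i$ and restrict the affine functions to the points with $K_{ij}>0$. Give them the norm $\|\ell\|_i^2=\sum_jK_{ij}\ell(w_j^c)^2$, and let $\ell_i$ represent evaluation at $w_i^c$. Then $H_{ij}=K_{ij}\ell_i(w_j^c)$ and
$$H_{ii}=\|\ell_i\|_i^2=\max_{\ell\ne0}\ell(w_i^c)^2/\|\ell\|_i^2.$$
Part (i) follows from the Cauchy–Schwarz inequality and $K_{ij}\le K_{ii}=1$.

In (ii), the same formula bounds $cH_{ii}$ by the leverage of $i$ in the unweighted affine regression on $I$. These leverages sum to at most $q+1$.

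For (iii), fix $j$. Group the indices $i$ by the unit cube containing $T^{1/2}(w_i^c-w_j^c)$, and by the set $D$ of categorical components in which $w_i$ differs from $w_j$. Put $\lambda_D=\prod_{s\in D}\lambda_s$. Groups with $\lambda_D=0$ contribute nothing.

Two members of any other group agree outside $D$, so their mutual weight is at least $e^{-q/2}\lambda_D$. Also $K_{ij}=\lambda_De^{-r_{ij}^2/2}$. By (ii), the group contributes at most $(q+1)e^{q/2}$ times the supremum of $(1+\|\xi\|^4)e^{-\|\xi\|^2/2}$ over its cube. These suprema are summable, and there are $2^r$ sets $D$. The bound on $\|H\|$ follows by summing (i) over $i$. ∎

**Lemma C.2.** *For every design, the set of all smoothing matrices has an entrywise $n^{-6}$-net of size at most $n^C$, where $C$ depends only on $q$ and $r$.*

**Proof.** Treat separately the $2^r$ possibilities for $\{s:\lambda_s=0\}$. For fixed $i$, the set $\{j:K_{ij}>0\}$ then does not depend on $\theta$. Choose a basis of the affine functions restricted to these points, of size $d\le q+1$.

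For a $d$-subset $J$ of these points, let $\Delta_J$ be the determinant of the basis evaluated on $J$. Let $\pi_J$ be the probability weights proportional to $\Delta_J^2\prod_{j\in J}K_{ij}$. Apply the Cauchy–Binet formula to the determinant and the adjugate of the weighted Gram matrix. Since $K_{ii}=1$, this gives
$$H_{ij}=K_{ij}^{1/2}\sum_I\pm\big(\pi_{I\cup\{i\}}\,\pi_{I\cup\{j\}}\big)^{1/2}.\tag{C.2}$$
The sum is over the $(d-1)$-subsets $I$ containing neither $i$ nor $j$, and the signs do not depend on $\theta$. This is a form of Jacobi's representation of a least squares fit as an average of interpolants.

The quantities $\log K_{ij}$, and $\log(\pi_{J'}/\pi_J)$ for $\Delta_J\Delta_{J'}\ne0$, are affine functions of $T$ and of the logarithms of the positive $\lambda_s$. Over all $i$ there are at most $n^C$ of them. For an integer $L$, compare each with the levels $\log(j/L)$, $j=1,\dots,L^2$. An arrangement of $m$ hyperplanes in $\mathbb R^b$ has at most $(Cm)^b$ faces. The comparisons therefore divide the parameter space into at most $(nL)^C$ classes.

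Within a class, each $K_{ij}$ varies by at most $1/L$. Each ratio $\pi_{J'}/\pi_J$ either varies by at most $1/L$ or exceeds $L$ throughout. Since $\pi_J=1/\sum_{J'}(\pi_{J'}/\pi_J)$, each $\pi_J$ varies by at most $n^{q+1}/L$. By (C.2), $H_{ij}$ varies by at most $Cn^q(n^{q+1}/L)^{1/2}$. Take $L$ to be a sufficiently large power of $n$, and choose one matrix from each class. ∎
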